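# The Price of Euclidean Projections in Convex Minimization over the Simplex and Its Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex objectives on the $n$-dimensional simplex which are $L$-Lipschitz in $\|\cdot\|_1$, Ben-Tal, Margalit and Nemirovski found the efficiency estimate of Mirror Descent to be better than that of Subgradient Descent by a factor of order $\sqrt{n/\ln n}$. We determine how much of this gap Euclidean methods can recover. Stepsizes recover nothing: on an explicit maximum of four affine functions, Subgradient Descent, started at the barycenter and using gradients of active pieces, loses the entire factor under all nonnegative stepsizes. We then consider arbitrary methods on a convex subset of the simplex given by its Euclidean projector. For $L/n\le\varepsilon<L/2$, the deterministic complexity of finding a feasible $\varepsilon$-solution is of order $(nL^2/\varepsilon^2)^{1/3}$ projections, up to a factor $(\ln n)^{2/3}$. Here the objective may be evaluated on the whole simplex, and arithmetic is not counted. On subsets of the $\|\cdot\|_1$-ball, even randomized methods need order of $(n/\ln n)^{1/3}$ projections for a fixed accuracy.

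**Key words:** convex optimization, mirror descent, subgradient descent, projection oracle, information-based complexity.

## 1 Introduction

This paper asks whether non-Euclidean projections are *necessary* in large-scale convex minimization over the simplex. Ben-Tal, Margalit and Nemirovski ([Ben01], Section 4.2) argue for Mirror Descent (MD) against Subgradient Descent (SD) by comparing two upper bounds, and they stress that the comparison concerns the bounds only. It leaves room for SD with better stepsizes, and for more sophisticated methods built on the same Euclidean projector. We examine both possibilities.

Section 2 recalls the two methods and the earlier work. In Section 3 we show that the estimate for SD is attained whatever the stepsizes. Section 4 contains the main result. When the feasible set is accessed through its Euclidean projector, the number of projections required by SD can be reduced to its *cube root*, up to a logarithmic factor, and no deterministic method can reduce it further. At fixed accuracy, every such method therefore needs a number of projections polynomial in $n$, while MD, with its own projector, needs $O(\ln n)$. We also prove a version of this separation for randomized methods. The method attaining the cube root is developed in Section 5.

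## 2 The optimization problem and the two methods

Let $\Delta_n=\{x\in\mathbf R^n: x\ge0,\ \sum_i x_i=1\}$ and $B_n=\{x:\|x\|_1\le1\}$, with $n\ge3$, and let $Y$ be one of these two sets. We consider the problem

$$f(x)\to\min\mid x\in X, \tag{1}$$

where $X\subset Y$ is nonempty, closed and convex, and $f:Y\to\mathbf R$ is convex. A first order oracle returns, at any $x\in Y$, the value $f(x)$ and a subgradient $f'(x)$ with $\|f'(x)\|_\infty\le L$. We write $f_*$ for the optimal value. An *$\varepsilon$-solution* is a point $x\in X$ with $f(x)\le f_*+\varepsilon$. The symbols $O(1)$ denote positive absolute constants.

The method $\mathrm{MD}_1$ is the Mirror Descent scheme ([Nem83]) with the norm $\|\cdot\|_1$ and the function $\frac12\|x\|_p^2$, $p=1+1/\ln n$. Each step computes one subgradient and one $\|\cdot\|_1$-projection onto $X$, together with the associated separating functional. By Theorem 4.1 of [Ben01], its error after $N$ steps is at most

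$$O(1)L\sqrt{\frac{\ln n}{N}}. \tag{2}$$

Subgradient Descent is the recurrence

$$x_{t+1}=\pi_X(x_t-\gamma_tf'(x_t)),\qquad \pi_X(y)=\operatorname*{argmin}_{x\in X}\|y-x\|_2. \tag{3}$$

Since $\|f'\|_2\le L\sqrt n$, its error with the standard stepsizes is at most

$$O(1)L\sqrt{\frac nN}. \tag{4}$$

**Earlier work.** Separations between Euclidean and non-Euclidean updates are known in online learning. Kivinen, Warmuth and Auer ([Kiv97]) give mistake bounds for algorithms confined to the span of their inputs. Cheng, Levy and Duchi ([Che19]) exhibit sequences of linear losses on which quadratic distance-generating functions lose a factor $\sqrt{n/\ln n}$ in regret. Regret lower bounds for projected gradient descent on the simplex appear in [Gup26]. These results concern prescribed types of updates, and losses which change from step to step.

The number of projections implied by (4) is known not to be optimal. The MOPES method of Thekumparampil, Jain, Netrapalli and Oh ([The20]), which evaluates the objective outside $X$, needs in our setting $O(1)\sqrt nL/\varepsilon$ projections. Its authors ask whether their projection count can be reduced. Lower bounds for exact Euclidean prox oracles, with regularity also measured in the Euclidean norm, are given in [Woo16]. Lower bounds for sparse, inexact projections are given in [Gar26].

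The expression $n^{1/3}\varepsilon^{-2/3}$ also occurs in upper bounds for $\ell_1$- and $\ell_\infty$-regression by reweighted least squares ([Ene19]). There the feasible set is affine and the metric changes from call to call. We know of no earlier lower bound growing as a power of $n$, at fixed $\varepsilon/L$, for all methods which solve (1) using $\pi_X$.

## 3 Subgradient Descent with arbitrary stepsizes

In this section $X=Y=\Delta_n$. The objective below is fixed before the stepsizes, so they may be chosen with complete knowledge of it.

**Theorem 3.1** *Let $n\ge10$ and $N\ge1$. There is a maximum $f$ of four affine functions, each with gradient of $\|\cdot\|_\infty$-norm at most $L$, with the following property. Let $x_0$ be the barycenter of $\Delta_n$, and let $x_1,\dots,x_N$ be given by (3), where $\gamma_t\ge0$ are arbitrary and $f'(x_t)$ is the gradient of any piece active at $x_t$. Then*

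$$f(x)-f_*\ge\frac L{120}\min\left\{1,\sqrt{\frac nN}\right\}\qquad\forall x\in\operatorname{conv}\{x_0,\dots,x_N\}.$$

**Proof.** $1^0$. By rescaling, assume $L=2$. Write $n=k+2m$ with $k\in\{1,2\}$, and split the indices into sets $A,A_+,A_-$ of sizes $k,m,m$. Put

$$a(x)=\sum_{i\in A}x_i,\qquad z(x)=\sum_{i\in A_+}x_i-\sum_{i\in A_-}x_i,\qquad \delta=\frac1{30}\min\left\{1,\sqrt{\frac nN}\right\},$$

$$f=\max\big\{\,|z|+\delta(1-a),\ \ 2|z|-16\delta(1-a)\,\big\}.$$

Then $f\ge\delta(1-a)$ and $f_*=0$. We show that the potential

$$\Phi=a-\kappa|z|,\qquad \kappa=k\delta/m,$$

grows slowly. Consider a step from $x$ to $x^+$ with stepsize $\gamma$ and gradient $g$, and mark the new values by $+$. The projection onto the simplex has the form $x_i^+=\max\{x_i-\gamma g_i+\lambda,0\}$. Summing over $i$ gives

$$\lambda\le\frac\gamma n\sum_ig_i. \tag{5}$$

$2^0$. Let $g$ be the gradient of one of the pieces $\pm z+\delta(1-a)$. Since this piece is active, $|z|\le17\delta$. By (5), $\lambda\le0$, so that $a^+-a\le k\gamma\delta$.

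If $a^+>a$, then $\lambda>-\gamma\delta$. The $m$ coordinates with $g_i=-1$ then grow by at least $\gamma/2$ each. Since the mass of $A$ grows too, the coordinates with $g_i=1$ lose at least $m\gamma/2$ in total. Hence $|z^+-z|\ge m\gamma$.

Thus $a^+-a\le\kappa|z^+-z|$, and this is trivially true when $a^+\le a$. It follows that

$$\Phi^+\le\Phi+2\kappa|z|\le\Phi+34\kappa\delta .$$

$3^0$. Let $g$ be the gradient of one of the pieces $\pm2z-16\delta(1-a)$. By (5), $\lambda\le8\gamma\delta$. The coordinates in $A$ are equal to each other along the trajectory, so either $a^+=0$ or $a^+\le a-8k\gamma\delta$. The projector is nonexpansive and $n\le4m$, whence

$$\kappa|z^+-z|\le\kappa\sqrt n\,\gamma\|g\|_2\le2\kappa n\gamma\le8k\gamma\delta.$$

Therefore $\Phi^+\le\max\{\Phi,0\}$.

$4^0$. We have $\Phi(x_0)=k/n\le1/5$ and $\kappa\le5\delta/n$. For $t\le N$, this gives

$$a(x_t)\le\Phi(x_t)+\kappa\le\frac15+\frac{170\,\delta^2N}n+\frac1{60}<\frac12 .$$

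So $a<1/2$, and hence $f\ge\delta/2=L\delta/4$, on the convex hull of the trajectory. ∎

**Discussion.** For every $N\ge n$, the error of optimally tuned SD on the corresponding objective exceeds the guarantee (2) by a factor of order $\sqrt{n/\ln n}$. The graph of $f$ is a narrow valley. A long step makes progress along the valley but leaves its floor, and the outer pieces take this progress back during the return.

## 4 Complexity of minimization with a Euclidean projector

### 4.1 The model and the main result

If $X$ is known to be $\Delta_n$, a general method can simply run $\mathrm{MD}_1$. To isolate the role of the projector, we make $X$ a part of the input.

A *method* knows $n,L,Y$ and $\varepsilon$. It learns about $X$ only by requesting $\pi_X(y)$ at points $y\in\mathbf R^n$ of its choice. Between these calls it may use the first order oracle any finite number of times and perform arbitrary computations. We regard its rules as defined for all sequences of answers. Let $\mathrm{Compl}(\varepsilon)$ be the smallest $N$ such that some deterministic method finds an $\varepsilon$-solution of every problem (1) with at most $N$ projections.

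**Theorem 4.1** *Let $Y=\Delta_n$ or $Y=B_n$, and let $L/n\le\varepsilon<L/2$. Then*

$$\frac1{19}\left(\frac{nL^2}{\varepsilon^2}\right)^{1/3}-1\ \le\ \mathrm{Compl}(\varepsilon)\ \le\ O(1)\left(\frac{nL^2\ln^2n}{\varepsilon^2}\right)^{1/3}. \tag{6}$$

The lower bound is proved in Section 4.2, and the upper bound follows from Theorem 5.1. Table 1 compares the resulting counts.

Table 1: Oracle calls sufficient for an $\varepsilon$-solution, up to absolute constants ($L=1$, $1/n\le\varepsilon<1/2$)

| Method | Projector | Projections | Subgradients |
|---|---|---|---|
| SD | Euclidean | $n/\varepsilon^2$ | $n/\varepsilon^2$ |
| MOPES | Euclidean | $(n/\varepsilon^2)^{1/2}$ | $n/\varepsilon^2$ |
| Section 5 | Euclidean | $(n\ln^2n/\varepsilon^2)^{1/3}$ | $\sqrt n\,\ln n/\varepsilon$ |
| $\mathrm{MD}_1$ | $\ell_1$ | $\ln n/\varepsilon^2$ | $\ln n/\varepsilon^2$ |

### 4.2 The lower bound for deterministic methods

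Linear optimization over a polytope reveals one vertex per call, which is the source of the lower bounds for the Frank–Wolfe method ([Jag13]). A Euclidean projection may reveal many vertices at once, since averaging them shortens the vector. We arrange the vertices in a chain along which this gain is cancelled.

Vertices made of a partial sum of orthonormal vectors and one private direction were used by Garber ([Gar26]) against sparse projections. To handle exact projections, we give the last term of the partial sum half the weight of the others.

**Lemma 4.1** *Let $P_0,g_1,\dots,g_M,h_1,\dots,h_M$ be pairwise orthogonal vectors with $\|g_t\|_2=1$ and $\|h_t\|_2\le1$. Let $\beta>0$, and set*

$$G_0=0,\qquad G_t=g_1+\dots+g_t,\qquad P_t=P_0+\beta(G_{t-1}+G_t+h_t),\quad 1\le t\le M. \tag{7}$$

*Then $x^T(P_s-P_t)\ge0$ whenever $1\le t<s\le M$ and $x\in\operatorname{conv}\{P_1,\dots,P_t\}$.*

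**Proof.** We have $P_s-P_t=\beta\big(g_t+2\sum_{t<r<s}g_r+g_s+h_s-h_t\big)$. Its inner product with $P_r$ is $0$ for $1\le r<t$, and is $\beta^2(1-\|h_t\|_2^2)\ge0$ for $r=t$. ∎

The lemma involves only Euclidean lengths. We shall put the $g_t$ on few coordinates, where they take little $\|\cdot\|_1$-mass, and spread the $h_t$ over many coordinates, where they weigh heavily in the objective.

**Proposition 4.1** *Let $T=N+1\le n/14$. There is an objective $f$, depending only on $n,N,L$, with the following property. For every deterministic method making at most $N$ projections, there is a polytope $X\subset\Delta_n$ with $2T$ vertices on which the output $\widehat x$ of the method is either infeasible or satisfies*

$$f(\widehat x)-f_*\ge L\min\left\{\frac12,\ \frac{\sqrt n}{80\,T^{3/2}}\right\}. \tag{8}$$

**Proof.** $1^0$. Put

$$m=\left\lfloor\frac{n-5T}{2T}\right\rfloor\ge\frac n{4T},\qquad\beta=\frac1{40T},\qquad\mu=\min\left\{\frac12,\ \beta\sqrt m\right\}.$$

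Then $L\mu$ is at least the right hand side of (8). Choose disjoint index sets $U,V_1,\dots,V_{2T}$ with $|U|=5T$ and $|V_j|=m$. Let $\mathbf 1_U,\mathbf 1_{V_j}$ be their indicator vectors, and define

$$f(x)=L\sum_{j=1}^{2T}\sum_{i\in V_j}\left|x_i-\frac\mu{2Tm}\right|,\qquad P_0=\frac{1-\mu}{5T}\mathbf 1_U .$$

$2^0$. We may assume that the method makes exactly $N$ calls, at points $y_1,\dots,y_N$. We treat $y_T=\widehat x$ as one more call. For $t=1,\dots,2T$ we construct $g_t$ and $h_t$ as follows; when $t\le T$, this is done after $y_t$ has been presented.

- The vector $g_t$ is a unit vector supported on $U$. It is orthogonal to $\mathbf 1_U$, to $g_1,\dots,g_{t-1}$ and to $y_1,\dots,y_{\min\{t,T\}}$, and it vanishes at every $i$ with $|(G_{t-1})_i|\ge1$.
- The vector $h_t$ equals $\frac{\mu}{\beta m}\mathbf 1_{V_{j_t}}$, where the index $j_t$ has not been used before. For $t\le T$, it maximizes $y_t^T\mathbf 1_{V_j}$ over the unused indices $j$.

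Since $\|G_{t-1}\|_2^2=t-1$, at most $t-1$ coordinates of $g_t$ are required to vanish. So $g_t$ is subject to at most $1+2(t-1)+T\le5T-1$ homogeneous linear conditions, and it exists. Also $\|h_t\|_2=\mu/(\beta\sqrt m)\le1$, so that Lemma 4.1 applies.

Define $P_t$ by (7), and put $X_t=\operatorname{conv}\{P_1,\dots,P_t\}$ and $X=X_{2T}$. The answer to the call at $y_t$ is $x_t=\pi_{X_t}(y_t)$.

$3^0$. We check that $X\subset\Delta_n$. A coordinate of $G_t$ changes only while its modulus is below $1$, and then by at most $1$. Hence $\|G_t\|_\infty\le2$. The coordinates of $P_t$ in $U$ are therefore at least $\frac1{10T}-4\beta=0$, and they sum to $1-\mu$. The remaining coordinates are nonnegative and sum to $\mu$.

$4^0$. We check that $x_t=\pi_X(y_t)$ for $t\le T$. Let $s>t$. The vectors $g_t,g_{t+1},\dots$ are orthogonal to $y_t$, so by the choice of $j_t$,

$$y_t^T(P_s-P_t)=\beta y_t^T(h_s-h_t)\le0.$$

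Lemma 4.1 gives $x_t^T(P_s-P_t)\ge0$. Consequently

$$(y_t-x_t)^T(P_s-x_t)\le(y_t-x_t)^T(P_t-x_t)\le0,$$

where the last inequality holds because $x_t=\pi_{X_t}(y_t)$. For the same reason, $(y_t-x_t)^T(P_s-x_t)\le0$ when $s\le t$. These are the optimality conditions for the projection onto $X$. Thus we have constructed the actual run of the method on $(f,X)$.

$5^0$. The objective vanishes at the mean of $P_1,\dots,P_{2T}$, so $f_*=0$. If $\widehat x\in X$, then $\widehat x=\pi_X(y_T)=x_T\in X_T$. A point of $X_T$ has total mass $\mu$ on $V_{j_1},\dots,V_{j_T}$ and no mass on the other $T$ blocks. Each of the two groups contributes at least $L\mu/2$ to $f$. ∎

Now let a method find $\varepsilon$-solutions with $N$ projections, where $L/n\le\varepsilon<L/2$. By Proposition 4.1, either $N+1>n/14$ or $(N+1)^3\ge nL^2/(80\varepsilon)^2$. Since $(nL^2/\varepsilon^2)^{1/3}\le n$ and $80^{2/3}<19$, both cases give the lower bound in (6).

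**Remark 4.1** The obstruction does not come from insisting on exact feasibility. In the above construction, the vector $G=G_{2T}-G_T$ satisfies $G^T\widehat x=0$ and $\|G\|_\infty\le4$. Let $x=\sum_s\lambda_sP_s\in X$ have $f(x)\le L\mu/4$. This means that $\sum_s|\lambda_s-\frac1{2T}|\le\frac14$, whence

$$G^Tx=\beta\sum_{s>T}\lambda_s\big(2(s-T)-1\big)\ge\beta\left(\frac T2-\frac T4\right)=\frac1{160}.$$

So the output, feasible or not, is at $\|\cdot\|_1$-distance at least $1/640$ from every $(L\mu/4)$-solution.

### 4.3 Randomized methods

The adversary of Section 4.2 orders the blocks after seeing the calls, which is not possible against a randomized method. On subsets of $B_n$, a different realization of the chain (7) gives the same power of $n$ at fixed accuracy. The proof is in Appendix 2.

**Theorem 4.2** *There is an absolute constant $C$ with the following property. Let $Y=B_n$, $f(x)=\|x\|_1$ and $n\ge C(N+1)^3\ln(N+2)$. For every randomized method making at most $N$ projections, there is a convex compact set $X\subset B_n$ with $f_*\le1/8$ such that, with probability at least $3/4$, the output $\widehat x$ is either infeasible or satisfies $f(\widehat x)\ge3/8$.*

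**Discussion.** The problem in Theorem 4.2 is solved by a single $\|\cdot\|_1$-projection of the origin. Thus imitating *one* call of the projector used by $\mathrm{MD}_1$, even within a factor $2$ in the distance, can require order of $(n/\ln n)^{1/3}$ Euclidean projections.

## 5 A method with a nearly optimal number of projections

We combine three known devices. The constraint is replaced by a quadratic penalty, in the spirit of [The20]. The penalized function is minimized by an accelerated level method ([Lem95], [Lan15]). The search point in the current localizer is its Steiner point, as in the work of Bubeck, Klartag, Lee, Li and Sellke on chasing nested convex bodies ([Bub20]).

The gain over MOPES comes from minimizing a function which is smooth in $\|\cdot\|_2$ over a set which is small in $\|\cdot\|_1$. First order complexity under such a mismatch of norms is studied in [Bul26] and [Log26], and we claim no novelty for this phenomenon.

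The *Steiner point* of a nonempty convex compact set $Q\subset\mathbf R^n$ is

$$s(Q)=\mathbf E\,[\xi\,\phi_Q(\xi)],\qquad \phi_Q(\xi)=\max_{x\in Q}\xi^Tx,\qquad \xi\sim\mathcal N(0,I_n).$$

We need the following form of the estimate of [Bub20], proved in Appendix 1.

**Lemma 5.1** *One has $s(Q)\in Q$. If $B_n\supset Q_0\supset\dots\supset Q_j$ are nonempty convex compact sets and $J\ge\max\{j,n\}$, then*

$$\sum_{i=1}^j\|s(Q_i)-s(Q_{i-1})\|_2\le8\ln(2J).$$

**The setup.** Normalize $L=1$, let $0<\varepsilon\le1$, and put

$$\Lambda=\frac n\varepsilon,\quad H(x)=\frac\Lambda2\|x-\pi_X(x)\|_2^2,\quad F=f+H,\quad J=\left\lceil\left(\frac{100n}\varepsilon\right)^2\right\rceil,\quad S=8\ln(2J).$$

The function $H$ is convex. Its gradient $\Lambda(x-\pi_X(x))$ is $\Lambda$-Lipschitz in $\|\cdot\|_2$, and one projection gives both $H(x)$ and $\nabla H(x)$. For $x\in Y$,

$$f(\pi_X(x))\le f(x)+\sqrt n\,\|x-\pi_X(x)\|_2\le F(x)+\frac\varepsilon2 . \tag{9}$$

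**The method** starts at $x=\pi_X(0)$. It runs phases with parameters $\eta=1,\frac12,\frac14,\dots$, the last one having $\eta\in(\varepsilon/4,\varepsilon/2]$, and returns $\pi_X(x)$. A phase updates $x$ as follows.

- *Initialization:* Set $Q=Y$, $z=s(Q)$, $T=\lceil4(\Lambda S^2/\eta)^{1/3}\rceil$ and $\theta=8/T$. Note that $\theta\le1$.

- *Outer iteration $t$, $t=1,\dots,T$:*

  O.1) Set $y=(1-\theta)x+\theta z$ and form the affine function $\ell(u)=H(y)+\nabla H(y)^T(u-y)$.

  O.2) Run the following *inner loop*.

  - I.1) Make the *cut*
  $$Q\leftarrow\{u\in Q:\ f(z)+f'(z)^T(u-z)+\ell(u)\le F(x)-\eta\}.$$
  If $Q$ is empty, end the phase. Otherwise set $z\leftarrow s(Q)$.
  - I.2) If $f(z)+\ell(z)>F(x)-\eta/2$, return to I.1.

  O.3) Set $x'=(1-\theta)x+\theta z$. If $F(x')<F(x)$, replace $x$ by $x'$.

**Theorem 5.1** *For $0<\varepsilon\le L$, the method finds an $\varepsilon$-solution of (1) with at most $O(1)R^{2/3}$ projections and $O(1)R$ calls of the first order oracle at points of $Y$, where*

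$$R=\frac{\sqrt nL}\varepsilon\ln\frac{2nL}\varepsilon .$$

**Proof.** Let $L=1$ and $\rho=\sqrt n/\varepsilon$, so that $\rho S\le O(1)R$. Since $\eta>\varepsilon/4$, in every phase

$$T\le5(4\rho^2S^2)^{1/3}\le8(\rho S)^{2/3}\le8\rho S.$$

$1^0$. We bound the number of cuts in a phase. Suppose that a cut moves the Steiner point from $z$ to $z^+$, and that I.2 then returns to I.1. Since $z^+$ satisfies the cut,

$$\frac\eta2<f(z^+)-f(z)-f'(z)^T(z^+-z)\le2\sqrt n\,\|z^+-z\|_2 .$$

By Lemma 5.1, at most $4\sqrt nS/\eta$ of the first $J$ cuts are of this kind. Every other cut is the last one of its outer iteration. As $\rho\le\sqrt J/100$ and $J\ge10^4$,

$$T+\frac{4\sqrt nS}\eta\le24\rho S\le2\sqrt J\ln(2J)<J .$$

Hence the phase makes at most $T+4\sqrt nS/\eta$ cuts, and the entire path of $z$ in the phase has Euclidean length at most $S$.

$2^0$. We claim that a phase which starts with $F(x)\le f_*+2\eta$ ends with $F(x)\le f_*+\eta$. Let $x_*$ solve (1), so that $F(x_*)=f_*$.

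Suppose first that $Q$ becomes empty. Then $x_*$ violates some cut. The left hand side of a cut is a minorant of $F$, so at the time of this cut $f_*>F(x)-\eta$. Since $F(x)$ never increases, the claim follows.

Otherwise, all $T$ outer iterations are completed. Let $r_t$ be the Euclidean distance between the values of $z$ at the beginning and at the end of iteration $t$. Then $\|x'-y\|_2=\theta r_t$. By the smoothness of $H$, the convexity of $f+\ell\le F$, and the exit condition of the inner loop,

$$F(x')\le f(x')+\ell(x')+\frac{\Lambda\theta^2r_t^2}2\le F(x)-\frac{\theta\eta}2+\frac{\Lambda\theta^2r_t^2}2 .$$

By $1^0$, $\sum_tr_t\le S$, so $r_t\le2S/T$ for at least $T/2$ values of $t$. For these values,

$$\Lambda\theta r_t^2\le\frac{32\Lambda S^2}{T^3}\le\frac\eta2,$$

and $F(x)$ decreases by at least $\theta\eta/4=2\eta/T$. The total decrease is at least $\eta$, as claimed.

$3^0$. The starting point is feasible, so initially $F(x)=f(x)\le f_*+2$. By $2^0$, the final $x$ has $F(x)\le f_*+\varepsilon/2$, and by (9) its projection is an $\varepsilon$-solution. A phase uses at most $2T$ projections and $O(1)(T+\sqrt nS/\eta)$ first order calls. Summing the geometric series over the phases gives the stated bounds. ∎

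**Remark 5.1** Theorem 5.1 counts oracle calls. Steiner points of known polytopes need no such calls, but computing them is far more expensive than a step of $\mathrm{MD}_1$. The purpose of the method is to show that the exponent $1/3$ in (6) is the right one.

## 6 Conclusions

1. The factor $\sqrt{n/\ln n}$ between the efficiency estimates of SD and $\mathrm{MD}_1$ is a gap in their actual worst-case performance. Neither the choice of nonnegative stepsizes nor averaging of the iterates reduces it.

2. For $L/n\le\varepsilon<L/2$, the best deterministic use of a Euclidean projector takes about $(nL^2/\varepsilon^2)^{1/3}$ calls. On general convex subsets of the simplex, no deterministic method with this access to the feasible set has the logarithmic dependence on $n$ of Mirror Descent.

3. On subsets of the $\|\cdot\|_1$-ball, randomization does not change the power of $n$ at fixed accuracy. We have not determined the dependence of the randomized complexity on $\varepsilon$, nor removed the factor $(\ln n)^{2/3}$ between the two sides of (6).

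## References

[Ben01] Ben-Tal, A., Margalit, T. and Nemirovski, A. (2001), "The ordered subsets mirror descent optimization method with applications to tomography", *SIAM J. on Optimization* Vol. 12, pp. 79-108.

[Bub20] Bubeck, S., Klartag, B., Lee, Y.T., Li, Y. and Sellke, M. (2020), "Chasing nested convex bodies nearly optimally", *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

[Bul26] Bullins, B., Guzmán, C., Martínez-Rubio, D. and Molina, M. (2026), "The first-order oracle complexity of Lipschitz convex optimization in nondual settings", arXiv:2609.20687.

[Che19] Cheng, C., Levy, D. and Duchi, J.C. (2019), "Geometry, computation, and optimality in stochastic optimization", arXiv:1909.10455.

[Ene19] Ene, A. and Vladu, A. (2019), "Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares", *Proc. International Conference on Machine Learning*.

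[Gar26] Garber, D. (2026), "Complexities of weak proximal oracle methods for composite convex optimization", arXiv:2609.24423.

[Gup26] Gupta, S., Moondra, J. and Singh, M. (2026), "Block-norm geometries for online mirror descent with sparse losses", arXiv:2602.13177.

[Jag13] Jaggi, M. (2013), "Revisiting Frank-Wolfe: projection-free sparse convex optimization", *Proc. International Conference on Machine Learning*.

[Kiv97] Kivinen, J., Warmuth, M.K. and Auer, P. (1997), "The Perceptron algorithm versus Winnow: linear versus logarithmic mistake bounds when few input variables are relevant", *Artificial Intelligence* Vol. 97, pp. 325-343.

[Lan15] Lan, G. (2015), "Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization", *Mathematical Programming* Vol. 149, pp. 1-45.

[Lem95] Lemaréchal, C., Nemirovski, A. and Nesterov, Yu. (1995), "New variants of bundle methods", *Mathematical Programming* Vol. 69, pp. 111-147.

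[Log26] Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O. and Dvinskikh, D. (2026), "The complexity of convex optimization with mismatched geometry", arXiv:2609.32910.

[Nem83] Nemirovski, A. and Yudin, D. (1983), *Problem Complexity and Method Efficiency in Optimization*, John Wiley & Sons.

[The20] Thekumparampil, K.K., Jain, P., Netrapalli, P. and Oh, S. (2020), "Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method", arXiv:2010.01848.

[Woo16] Woodworth, B. and Srebro, N. (2016), "Tight complexity bounds for optimizing composite objectives", arXiv:1605.08003.

## 7 Appendix 1: Movement of the Steiner point

We prove Lemma 5.1. The support function $\phi_Q$ is Lipschitz, and its gradient exists almost everywhere and belongs to $Q$. Gaussian integration by parts gives $s(Q)=\mathbf E\,\nabla\phi_Q(\xi)\in Q$.

Choose unit vectors $u_i$ with $\|s(Q_{i-1})-s(Q_i)\|_2=u_i^T(s(Q_{i-1})-s(Q_i))$. The functions $\phi_{Q_{i-1}}-\phi_{Q_i}$ are nonnegative, and their sum at $\xi$ is at most $2\|\xi\|_\infty$. Therefore

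$$\sum_{i=1}^j\|s(Q_{i-1})-s(Q_i)\|_2=\mathbf E\sum_{i=1}^j(u_i^T\xi)\big(\phi_{Q_{i-1}}(\xi)-\phi_{Q_i}(\xi)\big)\le2\,\mathbf E\Big[\|\xi\|_\infty\max_i|u_i^T\xi|\Big].$$

Let $\zeta_i$ be at most $J$ standard normal variables, not necessarily independent. Since $\mathbf E e^{\zeta_i^2/4}=\sqrt2$, Jensen's inequality gives $\mathbf E\max_i\zeta_i^2\le4\ln(2J)$. This applies to both maxima above, and the Cauchy–Schwarz inequality completes the proof. ∎

## 8 Appendix 2: Proof of Theorem 4.2

We hide the chain (7) on random coordinates and replace its vertices by balls whose radii decrease along the chain. The decrease absorbs the accidental correlations between a call and the hidden vectors. These vectors are sparse, so large correlations do occur, and we bound the total progress they allow.

$1^0$. *The random set.* Let $T=N+1$, and treat the output as the $T$-th call. Let $M$ be the power of $2$ with $2T\le M<4T$, and put

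$$K=8\sqrt{\log_2(2M)},\qquad m=\left\lfloor\frac n{2M}\right\rfloor-1,\qquad\beta=\frac1{2\sqrt m},\qquad\delta=\frac{60\beta K}{\sqrt n}.$$

If $C$ is large enough, then $m\ge(240KM)^2$. In particular, $n\ge4K^2$.

Choose uniformly at random pairwise disjoint supports for the vectors $g_1,\dots,g_M$ (one index each) and $h_1,\dots,h_{M-1}$ ($m$ indices each). They occupy at most $n/2$ indices. The nonzero entries are $\pm1$ in $g_t$ and $\pm m^{-1/2}$ in $h_t$, with independent uniform signs. Set $h_M=0$ and $P_0=0$, and define $P_t$ by (7).

Let $X_t$ be the convex hull of the Euclidean balls with centers $P_r$ and radii $\rho_r=(M-r)\delta$, $1\le r\le t$, and let $X=X_M$. Equivalently, $X_t$ is the union of the balls with centers $\sum_r\lambda_rP_r$ and radii $\sum_r\lambda_r\rho_r$, over $\lambda\in\Delta_t$.

We have

$$\sqrt n\,\rho_t\le\frac{30KM}{\sqrt m}\le\frac18,\qquad\|\beta(G_{t-1}+G_t)\|_1\le\frac M{\sqrt m}\le\frac18,\qquad\|\beta h_t\|_1=\frac12\quad(t<M).$$

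Hence $X\subset B_n$ and $f_*\le\|P_M\|_1\le1/8$. Since the supports are disjoint,

$$\|x\|_1\ge\frac38\qquad\forall x\in X_{M-1}. \tag{10}$$

$2^0$. *Answering the calls.* We maintain a level $\tau$, initially $0$. A call at $y$ is processed in *rounds*. If $\tau=M$, we simply answer $\pi_X(y)$.

In a round with $\tau<M$, let $\widetilde y$ be the component of $y$ orthogonal to all $g_r,h_r$ with $r\le\tau$, and let $\sigma=\|\widetilde y\|_2/\sqrt n$. For $j=0,\dots,\log_2M$, let $l_j$ be the least multiple of $2^j$ which is at least $\tau$. We *test* each dyadic interval of integers $I_j=(l_j,l_j+2^j]$ with $l_j<M$. A tested interval $I=(l,l+D]$ *fails* if

$$\max_{s\in I}\ \max\big\{|y^T(G_s-G_l)|,\ |y^Th_s|\big\}>KD\sigma .$$

- If some interval fails, $\tau$ *jumps* to the largest right endpoint of a failed interval, and we continue with the same $y$.
- If none fails, we set $t=\tau+1$, answer $\pi_{X_t}(y)$, and raise the level to $t$.

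Every round increases $\tau$.

$3^0$. *The answers are correct.* Consider a round without failures. Given $s\in(\tau,M]$, let $j$ be the least index with $s\le l_j+2^j$. We have $l_0=\tau$ and $l_{i+1}\in\{l_i,l_i+2^i\}$. It follows that $s\in I_j$, that $2^j\le2(s-\tau)$, and that $(\tau,l_j]$ is a disjoint union of some of the intervals $I_i$, $i<j$. Thus

$$|y^T(G_s-G_\tau)|\le4K\sigma(s-\tau),\qquad|y^Th_s|\le2K\sigma(s-\tau).$$

By (7), $|y^T(P_s-2\beta G_\tau)|\le10\beta K\sigma(s-\tau)$. For $s>t=\tau+1$, this yields

$$y^T(P_s-P_t)\le30\beta K\sigma(s-t). \tag{11}$$

Let $x=\pi_{X_t}(y)$. If $x=y$, then $x=\pi_X(y)$. Otherwise $x$ is the projection of $y$ onto one of the balls composing $X_t$. So $y-x$ is a positive multiple of $d=y-c$ for some $c\in\operatorname{conv}\{P_1,\dots,P_t\}$. Since $I_0=\{t\}$ did not fail,

$$\|d\|_2^2\ge\|\widetilde y\|_2^2-(y^Tg_t)^2-(y^Th_t)^2\ge(n-2K^2)\sigma^2\ge\frac{n\sigma^2}4 .$$

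Lemma 4.1 and (11) now give, for $s>t$,

$$d^T(P_s-P_t)\le y^T(P_s-P_t)\le\delta(s-t)\|d\|_2=(\rho_t-\rho_s)\|d\|_2 .$$

Therefore the maximum of the linear form $d^Tu$ over the $s$-th ball does not exceed its maximum over the $t$-th ball. The point $x$ maximizes this form over $X_t$, hence over $X$. This means that $x=\pi_X(y)$.

$4^0$. *A fixed dyadic interval $I=(l,l+D]\subset(0,M]$ ever fails with probability at most $4/K^2$.* Condition on the random bits of the method and on all $g_r,h_r$ with $r\notin I$.

Consider a modified run in which every test of an interval meeting $I$ is declared passed, and which is stopped as soon as the level is to exceed $l$. This run uses only the data on which we have conditioned, so its pairs $(y,\tau)$ are fixed. It tests $I$ only when $l-D<\tau\le l$, hence in at most $D$ rounds.

In the true run, a failure of any interval meeting $I$ raises the level above $l$, after which $I$ is never tested. Thus, if $I$ fails in the true run, the two runs coincide up to that round. So $I$ fails for one of at most $D$ fixed pairs $(y,\tau)$.

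Fix such a pair. For $r\in I$ we have $y^Tg_r=\widetilde y^Tg_r$ and $y^Th_r=\widetilde y^Th_r$. In particular, there is no failure if $\sigma=0$. Let $\sigma>0$. Under our conditioning, each support belonging to $I$ is uniformly distributed within a set of at least $n/2$ indices, and the signs are independent. Hence

$$\mathbf E(y^Tg_r)^2\le2\sigma^2,\qquad\mathbf E(y^Th_r)^2\le2\sigma^2 .$$

Apply Kolmogorov's maximal inequality, conditionally on the supports, to the partial sums of $y^Tg_r$. Apply Chebyshev's inequality to each $y^Th_r$. The probability of failure for this pair is at most

$$\frac{2D\sigma^2+2D\sigma^2}{(KD\sigma)^2}=\frac4{K^2D}.$$

Summing over at most $D$ pairs proves the claim.

$5^0$. *Completion of the proof.* A jump to the right endpoint of a failed interval of length $D$ is shorter than $2D$, and each interval fails at most once. There are $M/D$ dyadic intervals of each length $D$. By $4^0$, the expected total length of the jumps is at most

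$$\sum_{D=1,2,4,\dots,M}\frac MD\cdot2D\cdot\frac4{K^2}=\frac{8M\log_2(2M)}{K^2}=\frac M8 .$$

With probability at least $3/4$, the total length is less than $M/2$. The rounds without failures add at most $T\le M/2$ to the level. On this event the final level is less than $M$, so that $\pi_X(\widehat x)\in X_{M-1}$ by $3^0$. By (10), either $\widehat x\notin X$ or $\|\widehat x\|_1\ge3/8$.

The probability here is over both $X$ and the random bits of the method. Hence there is a realization of $X$ for which the same bound holds over the random bits alone. ∎
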